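\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\KK{\mathbb{K}}
\def\ee{\mathbf{e}}
\def\ff{\mathbf{f}}
\def\dd{{\rm d}}

\begin{document}
\title{On Fisher Information of Hidden Telegraph Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-state telegraph process with unknown switching rates is observed in white
Gaussian noise. We calculate the Fisher information of this model. If the rates
are equal, it is a rational function of the signal-to-noise ratio and of two
Bessel functions. For two unknown rates we obtain two of the three entries of
the information matrix in closed form and reduce the third one to a scalar
linear differential equation. The key fact is that a filter tuned to wrong rates
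has an explicit stationary law whenever the difference of the rates is correct.
As applications we find the loss of information in small noise and, for equal
rates, an asymptotically efficient one-step estimator whose learning interval
may grow arbitrarily slowly.
\end{abstract}

\section{Introduction}

We consider the observations $X^T=(X_t,\,0\le t\le T)$ of the process
\begin{equation}
\label{model}
\dd X_t=Y(t)\,\dd t+\dd W_t .
\end{equation}
Here $W$ is a standard Wiener process and $Y$ is an independent stationary
Markov process, which jumps from $y_1$ to $y_2$ with rate $\lambda$ and back with
rate $\mu$. The levels are known, $b=y_1-y_2\ne0$, and the parameter
$\vartheta=(\lambda,\mu)$ is unknown.

Khasminskii and Kutoyants \cite{KK} constructed an asymptotically efficient
one-step MLE-process for this model. Its limit covariance is the inverse of the
Fisher information matrix $\II(\vartheta)$. This matrix is defined there through
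the invariant measure of a degenerate three-dimensional diffusion, formed by the
filter and its two derivatives, and in the estimator it is replaced by a time
average. Hence it is known that the estimator is the best possible, but not how
accurate it is. We ask whether $\II(\vartheta)$ can be calculated.

The answer is simplest in the symmetric model $\lambda=\mu$. Let $K_p$ be the
modified Bessel function of the second kind. We show that the Fisher information
for $\lambda$ is
\begin{equation}
\label{main}
{\rm I}(\lambda)=\frac1\lambda\left[(1+2\kappa)\,r-\frac{1-r^2}{2}\right],\qquad
r=\frac{K_1(\kappa)-K_0(\kappa)}{K_1(\kappa)+K_0(\kappa)},\qquad
\kappa=\frac{4\lambda}{b^2}.
\end{equation}
If $Y$ were observed, the information would be $1/\lambda$. So the expression in
brackets is the fraction of information which survives the noise. Here are some
of its values.
\begin{center}
\begin{tabular}{c|cccc}
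$\lambda/b^2$ & $0.0025$ & $0.025$ & $0.25$ & $3.25$\\ \hline
$\lambda\,{\rm I}(\lambda)$ & $0.84$ & $0.41$ & $0.046$ & $0.00065$
\end{tabular}
\end{center}
The last column is the border of the condition imposed in \cite{KK}. Our results
need no condition on $\lambda/b^2$ and $\mu/b^2$.

We never find the three-dimensional invariant measure. Instead we run the filter
with a wrong value of $\vartheta$. If this value has the correct difference
$\mu-\lambda$, then the joint stationary density of the signal and the filter
turns out to be elementary. This gives the Kullback--Leibler divergence rate in
closed form (Theorem \ref{T1}), and then the information matrix (Theorem
\ref{T2}). In Theorem \ref{T3} we expand this matrix in small noise. In Theorem
\ref{T4} we use the exact mean of the score-function to remove, in the symmetric
model, any restriction on the rate of the preliminary estimator. In \cite{KK}
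the learning interval has length $T^\delta$, with $\delta>1/2$ for one step and
$\delta>1/4$ for two steps.

The asymptotic normality of the MLE for a Markov chain in white noise was proved
by Chigansky \cite{Ch09}. His example is the symmetric model, for which he
showed that ${\rm I}(\lambda)$ exists and is positive. We know of no earlier
formula for it. In the recent work of Cheng \cite{Cheng} on hidden switching
diffusions the information about a hidden reversal rate is evaluated by Monte
Carlo simulation. Explicit results are classical for the \emph{correctly} tuned
filter: its stationary law and error are due to Wonham \cite{W65}, and the
smoothing error to Yao \cite{Y85} (see also \cite{GSV}). We use the same pair
of forward and backward filters as in the smoothing problem. For a wrongly tuned
filter there are robustness bounds \cite{CvH} and numerical studies of the
stationary law and of the divergence \cite{BJK}, \cite{FM}. If the input of the
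filter is a Wiener process with constant drift, then the growth rate of the
likelihood is a known ratio of Bessel functions, which goes back to McCoy and Wu
(see \cite{CGG}, Theorem 1.1). Theorem \ref{T1} is a counterpart of that formula
for an input which contains the telegraph signal.

\section{Problem statement and auxiliary results}

The process $b\,(X_{t/b^2}-X_0-y_2t/b^2)$ satisfies \eqref{model} with the levels
$1,0$ and the rates $\vartheta/b^2$. Therefore, in obvious notation,
\begin{equation}
\label{scale}
\II_b(\vartheta)=b^{-2}\,\II_1(\vartheta/b^2),
\end{equation}
and unless stated otherwise we suppose that $y_1=1$, $y_2=0$. We define $Y$ and
$W$ on the whole time axis and denote
\begin{gather*}
a=\lambda+\mu,\qquad h=\mu-\lambda,\qquad z=\sqrt{\lambda\mu},\qquad
w=\frac{2\lambda\mu}{a}=\frac{a^2-h^2}{2a},\\
A(x)=h-2z\sinh x,\qquad V(x)=2z\cosh x,\qquad
\varphi(x)=\sqrt\mu\,e^{x/2}+\sqrt\lambda\,e^{-x/2}.
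\end{gather*}
Note that $w$ is the mean number of jumps per unit time. The true value is
$\vartheta_0=(\lambda_0,\mu_0)$, the quantities $a_0,h_0,z_0,w_0$ correspond to
it, and $\Pb,\Ex$ always refer to $\vartheta_0$. We put $q_1=\mu_0/a_0$ and
$q_2=\lambda_0/a_0$.

In all that follows \emph{$\partial_a$ is the derivative for fixed $h$, and
$\partial_h$ is the derivative for fixed $z$.} With the vectors
$$
\ee=(1,1)^*,\qquad \ff=(-\lambda,\mu)^*
$$
we have $\ee^*\nabla=2\partial_a$ and $\ff^*\nabla=a\,\partial_h$.

The filter tuned to $\vartheta$ and the likelihood ratio are given by (see
\cite{LS}, Chapters 7 and 9)
\begin{gather*}
\dd\pi_t=(\mu-a\pi_t)\,\dd t+\pi_t(1-\pi_t)(\dd X_t-\pi_t\,\dd t),\qquad
\pi_0=\mu/a,\\
\ln L(\vartheta,X^T)=\int_0^T\pi_t\,\dd X_t-\frac12\int_0^T\pi_t^2\,\dd t .
\end{gather*}
Introduce the variable $u_t$ by $\pi_t=\pi(u_t)$, where
$\pi(x)=\sqrt\mu\,e^{x/2}/\varphi(x)$. By the It\^o formula
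\begin{gather}
\label{u}
\dd u_t=\Big[A(u_t)-\frac12\Big]\dd t+\dd X_t,\\
\label{L}
\ln L(\vartheta,X^T)=\int_0^T\left(ze^{u_t}-\mu\right)\dd t
+\ln\frac{1-\pi_0}{1-\pi_T}.
\end{gather}
Let $u^{(s)}_t$, $t\ge s$, be the solution of \eqref{u} with
$u^{(s)}_s=\frac12\ln(\mu/\lambda)$, and put $\pi_t^{(s)}=\pi(u_t^{(s)})$. The
filter above is $\pi_t^{(0)}$. \emph{From now on $u_t$ and $\pi_t=\pi(u_t)$
denote the stationary versions} constructed in the next lemma. We write
$\partial^j$ for a partial derivative in $\vartheta$ of order $|j|$. The
constants $C,c>0$ are not random and are uniform in $\vartheta$ on compact
subsets of $(0,\infty)^2$.

\begin{lemma}
\label{L1}
The limit $u_t=\lim_{s\to-\infty}u_t^{(s)}$ exists. It is a stationary solution
of \eqref{u}, it is smooth in $\vartheta$, and $\Ex\,e^{|u_t|}<\infty$. The
difference of any two solutions of \eqref{u} tends to zero as $t\to\infty$.
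Moreover,
$$
|\partial^ju_t^{(s)}|\le C\quad(|j|\ge1),\qquad
|\partial^j(u_t^{(s)}-u_t)|\le Ce^{-c(t-s)}\quad(|j|\ge0,\ t\ge s+1).
$$
\end{lemma}

{\bf Proof.} The function $u^{(s)}_t-X_t$ solves an ordinary differential
equation with smooth coefficients, so it is smooth in $\vartheta$. Since
$A'=-V$, the derivative $\eta=\partial^ju^{(s)}$ satisfies
$\eta'=-V(u^{(s)})\eta+F$. Here $F$ is a polynomial in the derivatives of lower
positive order, and its coefficients are partial derivatives of $A$, which are
bounded by $CV$. By induction $|F|\le CV(u^{(s)})$, and hence $|\eta|\le C$.

The difference $D$ of two solutions with half-sum $\bar u$ satisfies
$D'=-2V(\bar u)\sinh(D/2)$. As $V\ge2z$, we obtain
$\tanh(|D_t|/4)\le e^{-2z(t-s)}$, whatever the values at time $s$ are (this
contraction is known, see \cite{CF}). This gives the limit and the second
estimate for $j=0$. For other $j$ we apply the interpolation inequality
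$\|\partial^jD\|_\infty^2\le C\|D\|_\infty\|D\|_{C^{2|j|}}$ on a rectangle of
parameters. The limit is stationary because it commutes with time shifts.
Finally, the drift of $\cosh u^{(s)}_t$ does not exceed $C-\cosh u^{(s)}_t$, so
$\Ex\cosh u^{(s)}_t\le C$, and we use the Fatou lemma.

\bigskip

The objects of our study are the error of the filter, the limit log-likelihood
and the Fisher information matrix:
$$
M(\vartheta)=\Ex\,[Y(0)-\pi_0(\vartheta)]^2,\quad
\ell(\vartheta)=\frac{q_1-M(\vartheta)}2,\quad
\II(\vartheta_0)=\Ex\,\nabla\pi_0(\vartheta_0)\nabla\pi_0(\vartheta_0)^*.
$$

\begin{lemma}
\label{L2}
For every $j$ and $T\ge1$
\begin{equation}
\label{lln}
\Ex\left|\partial^j\ln L(\vartheta,X^T)-T\,\partial^j\ell(\vartheta)\right|^2\le CT.
\end{equation}
Further,
\begin{equation}
\label{ell}
\ell(\vartheta)=z\,\Ex\,e^{u_0}-\mu,\qquad \nabla\ell(\vartheta_0)=0,\qquad
\II(\vartheta_0)=-\nabla^2\ell(\vartheta_0).
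\end{equation}
\end{lemma}

{\bf Proof.} We have
$$
\ln L=\int_0^T\pi^{(0)}_t\,\dd W_t+
\int_0^T\Big[Y(t)\pi^{(0)}_t-\frac12\big(\pi^{(0)}_t\big)^2\Big]\dd t .
$$
By Lemma \ref{L1} all derivatives of the integrands are bounded. So we can
differentiate under the integrals, and the first one has second moment at most
$CT$. The second integrand differs by at most $Ce^{-ct}$ from the bounded
stationary process $H_t=\partial^j[Y(t)\pi_t-\pi_t^2/2]$, whose mean is
$\partial^j\ell$. Replacing $\pi_t$ by $\pi_t^{(t/2)}$ changes $H_t$ by at most
$Ce^{-ct/2}$. The result depends only on $Y$ and on the increments of $W$ after
time $t/2$. Since $Y$ mixes exponentially, the covariance of $H_0$ and $H_t$
decays exponentially, and \eqref{lln} follows.

The first formula in \eqref{ell} follows by taking expectations in \eqref{L}.
By martingale convergence $\pi_0(\vartheta_0)$ is the conditional expectation of
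$Y(0)$ given the past increments of $X$. Hence
$M(\vartheta)=M(\vartheta_0)+\Ex[\pi_0(\vartheta)-\pi_0(\vartheta_0)]^2$, which
gives the other two formulas.

\bigskip

In particular, $[M(\vartheta)-M(\vartheta_0)]/2$ is the Kullback--Leibler
divergence rate. All our answers are written with the help of the probability
density
$$
\nu(x)=\frac{\exp\{2hx-4z\cosh x\}}{2K_{2h}(4z)},\qquad \nu'=2A\nu .
$$
We denote by $\langle\cdot\rangle$ the mean with respect to $\nu$, or to
$\nu\otimes\nu$ for functions of $(x,y)$, and put
\begin{equation}
\label{k}
k=\langle V\rangle=z\,\frac{K_{2h+1}(4z)+K_{2h-1}(4z)}{K_{2h}(4z)} .
\end{equation}
Integration by parts, $\langle F'+2AF\rangle=0$, gives the following properties.
\begin{enumerate}
\item Taking $F=1$ and $F=e^x$ we obtain
\begin{equation}
\label{mom}
\langle ze^{\pm x}\rangle=\frac{k\pm h}2,\qquad
\langle z^2e^{2x}\rangle=z^2+\Big(h+\frac12\Big)\frac{k+h}2 .
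\end{equation}
\item Taking $F=A$ we obtain $\langle A^2\rangle=k/2$. Since
$V^2=(A-h)^2+4z^2$, it follows that $\langle V^2\rangle=k/2+a^2$. For fixed $h$
we have $z\,\partial k/\partial z=k-2(\langle V^2\rangle-k^2)$ and
$z\,\partial a/\partial z=2w$. Hence
\begin{equation}
\label{ric}
\partial_ak=\frac{k^2-a^2}{w}.
\end{equation}
\item Let $\sigma=\sigma(x+y)$, where $\sigma(t)=1/(1+e^{-t})$. Note that
$$
[A(x)-A(y)]\,\sigma=-z(e^x-e^y).
$$
Integrate by parts the function $(x-y)\sigma$ in $x$ and in $y$ and subtract. We
obtain $\langle\sigma\rangle=\langle(x-y)(ze^x-ze^y)\rangle$. This is twice the
covariance of $x$ and $ze^x$, that is, $\partial_h\langle ze^x\rangle$. Therefore
\begin{equation}
\label{sig}
\langle\sigma\rangle=\frac{1+\partial_hk}{2}.
\end{equation}
\end{enumerate}

\section{Misspecified filter}

In the next theorem $z$, $\nu$ and $k$ correspond to the value $\vartheta$ used
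by the filter. The condition of the theorem always holds in the symmetric model.

\begin{theorem}
\label{T1}
Let $\mu-\lambda=\mu_0-\lambda_0$. Then the conditional densities of $u_t$ given
$Y(t)=1$ and given $Y(t)=0$ are
\begin{equation}
\label{dens}
p_1(x)=\frac{2(\lambda_0+ze^{x})}{k+a_0}\,\nu(x),\qquad
p_2(x)=\frac{2(\mu_0+ze^{-x})}{k+a_0}\,\nu(x),
\end{equation}
and the error of the filter is
\begin{equation}
\label{M}
M(\vartheta)=a-a_0+\frac{w_0+a_0^2-a^2}{k+a_0}.
\end{equation}
Consequently, the Kullback--Leibler divergence rate equals
$$
\frac12\left[a-a_0+\frac{w_0+a_0^2-a^2}{k+a_0}-\frac{w_0}{k_0+a_0}\right],
\qquad k_0=k(\vartheta_0).
$$
\end{theorem}

{\bf Proof.} By \eqref{mom} and the equality $h=h_0$ both functions \eqref{dens}
are probability densities. The pair $(Y,u)$ is a Markov process, and the drift
of $u$ is $A+\frac12$ or $A-\frac12$ according to the state of $Y$. Put
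$P_i=q_ip_i$. The stationary Kolmogorov equations are
$$
J_1'=\lambda_0P_1-\mu_0P_2=-J_2',\qquad
J_1=\frac{P_1'}2-\Big(A+\frac12\Big)P_1,\quad
J_2=\frac{P_2'}2-\Big(A-\frac12\Big)P_2 .
$$
Using $\nu'=2A\nu$ and $q_1\lambda_0=q_2\mu_0=w_0/2$ we find
$$
J_1=-J_2=-\frac{w_0\,\nu}{2(k+a_0)},\qquad
\lambda_0P_1-\mu_0P_2=-\frac{w_0\,(h_0-2z\sinh x)\,\nu}{k+a_0}.
$$
Since $h_0-2z\sinh x=A(x)$, the equations hold. A probability measure which
annihilates the generator on smooth compactly supported functions is the
marginal law of a stationary solution of the martingale problem (Echeverr\'{\i}a's
theorem, see \cite{EK}, Theorem 4.9.17). By Lemma \ref{L1} the stationary law of
$(Y,u)$ is unique. This proves \eqref{dens}.

By \eqref{dens} and \eqref{mom}
\begin{align*}
z\,\Ex\,e^{u_0}&=\frac2{k+a_0}
\left[w_0\langle ze^x\rangle+q_1\langle z^2e^{2x}\rangle+q_2z^2\right]\\
&=\frac{(k+h)(\mu_0+q_1/2)+2z^2}{k+a_0}
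=\mu_0+\frac{q_1}2-\frac{w_0/2+2(z_0^2-z^2)}{k+a_0}.
\end{align*}
Here we used $w_0+q_1h=\mu_0$ and $k+h=k+a_0-2\lambda_0$. Now \eqref{M} follows
from \eqref{ell}, because $M=q_1-2\ell$, $2(\mu-\mu_0)=a-a_0$ and
$4(z_0^2-z^2)=a_0^2-a^2$.

\section{Fisher information}

The vectors $\ee$ and $\ff$ form a basis, so the matrix $\II(\vartheta)$ is
determined by the three numbers in the following theorem.

\begin{theorem}
\label{T2}
For all $\lambda>0$, $\mu>0$ we have
\begin{align}
\label{Iee}
\ee^*\II(\vartheta)\,\ee&=\frac1w\Big(1+4a+\frac{h^2}{a^2}\Big)\frac{k-a}{k+a}
-\frac{4k}{(k+a)^2},\\
\label{Ief}
\ee^*\II(\vartheta)\,\ff&=-\frac ha+\frac{2a\,(h+a\,\partial_hk)}{(k+a)^2},\\
\label{Iff}
\ff^*\II(\vartheta)\,\ff&=w-a^2\chi .
\end{align}
Here $k$ is the function \eqref{k},
\begin{equation}
\label{chi}
\chi=\frac{2w}{(k+a)^2}\iint
\frac{\psi(x)\,\varphi(y)\,\nu(y)\sqrt{\nu(x)}}{\cosh\frac{x+y}2}\,\dd x\,\dd y,
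\end{equation}
and $\psi$ is the unique bounded solution on the real line of the equation
\begin{equation}
\label{psi}
-\psi''+\Big[(h-2z\sinh x)^2+a+\frac14\Big]\psi=2\varphi\sqrt\nu .
\end{equation}
In particular, in the symmetric model the information is given by \eqref{main}.
\end{theorem}

Theorem \ref{T1} describes $\ell$ on one line only. To differentiate across this
line we need the backward filter. The pair $(Y(-t),-X_{-t})$ has the same law as
$(Y(t),X_t)$, if only the increments of $X$ are considered. Let $\check u$ be
the stationary solution of \eqref{u} driven by $-X_{-t}$, and put
$v_t=\check u_{-t}$. Given $Y(0)$, the random functions $u_0(\cdot)$ and
$v_0(\cdot)$ of the parameter are independent and identically distributed. The
noise cancels in the sum of the two filters:
\begin{equation}
\label{sum}
\frac{\dd}{\dd t}(u_t+v_t)=A(u_t)-A(v_t).
\end{equation}
Denote $B_t=\partial_hu_t$. It is the bounded solution of $B'=1-V(u)B$, that is,
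\begin{equation}
\label{B}
B_0=\int_0^\infty\exp\Big\{-\int_{-t}^0V(u_s)\,\dd s\Big\}\,\dd t .
\end{equation}

\begin{lemma}
\label{L3}
For all $\vartheta$ and $\vartheta_0$
$$
\partial_h\ell=\Ex\,\sigma(u_0+v_0)-\frac\mu a,\qquad
\partial_h^2\ell=2\,\Ex\,\sigma'(u_0+v_0)B_0-\frac w{a^2}.
$$
\end{lemma}

{\bf Proof.} Put $S_t=\sigma(u_t+v_t)$. By \eqref{sum}
$$
S'=z\,\frac{e^v-e^u}{1+e^{u+v}}=V(u)S-ze^u,
$$
and therefore $(BS)'=S-ze^uB$. The process $BS$ is bounded and stationary, so
$\Ex S_0=z\,\Ex\,e^{u_0}B_0$. The first formula now follows from \eqref{ell},
since $\partial_h\mu=\mu/a$. To obtain the second one we differentiate again and
use the symmetry between $u_0$ and $v_0$ and the equality
$\partial_h(\mu/a)=w/a^2$.

\begin{lemma}
\label{L4}
Let $\vartheta=\vartheta_0$ and $\beta(x)=\Ex(B_0\,|\,u_0=x)$. Then
\begin{equation}
\label{beta}
{\cal L}\beta-V\beta=-1,\qquad
{\cal L}=\frac12\frac{\dd^2}{\dd x^2}
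+\Big(A+\pi-\frac12\Big)\frac{\dd}{\dd x},
\end{equation}
and $\psi=\beta\varphi\sqrt\nu$ is the unique bounded solution of \eqref{psi}.
\end{lemma}

{\bf Proof.} By the innovation theorem $u$ is a stationary one-dimensional
diffusion with generator ${\cal L}$. Such a process is reversible. Hence
\eqref{B} gives
\begin{equation}
\label{FK}
\beta(x)=\Ex\Big(\int_0^\infty\exp\Big\{-\int_0^tV(u_s)\,\dd s\Big\}\dd t
\,\Big|\,u_0=x\Big)\le\frac1{2z},
\end{equation}
and \eqref{beta} is the Feynman--Kac equation. Put $g=\varphi\sqrt\nu$. From
\begin{equation}
\label{Api}
\frac{\varphi'}\varphi=\pi-\frac12,\qquad (2\pi-1)A=a-V
\end{equation}
we obtain $g'/g=A+\pi-\frac12$ and $g''/g=A^2+a+\frac14-2V$. Therefore
$(g\beta)''=2g\,{\cal L}\beta+g''\beta=(A^2+a+\frac14)g\beta-2g$. The square of
a solution of the homogeneous equation is convex, so such a solution is bounded
only if it is zero.

\bigskip

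{\bf Proof of Theorem \ref{T2}.} Since $\nabla\ell(\vartheta_0)=0$, the three
quantities to be found are the values at $\vartheta=\vartheta_0$ of
$$
-4\,\partial_a^2\ell,\qquad -2a\,\partial_a\partial_h\ell,\qquad
-a^2\partial_h^2\ell .
$$
The first two involve $\ell$ and $\partial_h\ell$ only on the line $h=h_0$, where
Theorem \ref{T1} applies. By \eqref{M}
\begin{equation}
\label{score}
2\,\partial_a\ell=-1+\frac{2a}{k+a_0}
+\frac{(w_0+a_0^2-a^2)\,\partial_ak}{(k+a_0)^2}.
\end{equation}
For every $a$ this expression vanishes at $a_0=a$. So at this point its
derivative in $a$ is opposite to its derivative in $a_0$ (for fixed $h$), which
equals
$$
\frac{(2a+\partial_aw)\,\partial_ak-2k}{(k+a)^2},\qquad
\partial_aw=\frac12+\frac{h^2}{2a^2}.
$$
Together with \eqref{ric} this gives \eqref{Iee}.

Next, by \eqref{dens} the density of $(u_0,v_0)$ is
$4Q(x,y)\nu(x)\nu(y)/(k+a_0)^2$, where
$$
Q=q_1(\lambda_0+ze^x)(\lambda_0+ze^y)+q_2(\mu_0+ze^{-x})(\mu_0+ze^{-y}).
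$$
Using $q_1\lambda_0=q_2\mu_0$ and $q_1\lambda_0^2=q_2z_0^2$ we can write
\begin{equation}
\label{Q}
Q\,\sigma=q_1(\lambda_0+ze^x)(\lambda_0+ze^y)+(z_0^2-z^2)(\sigma-q_2).
\end{equation}
Hence by Lemma \ref{L3}, \eqref{mom} and \eqref{sig}
$$
\partial_h\ell=\frac h2\Big(\frac1{a_0}-\frac1a\Big)
+\frac{(a_0^2-a^2)(\partial_hk+h/a_0)}{2(k+a_0)^2}.
$$
Differentiation in $a$ at $a=a_0$ gives \eqref{Ief}.

Finally, let $\vartheta=\vartheta_0$. By Lemma \ref{L3} the formula \eqref{Iff}
holds with $\chi=2\,\Ex\,\sigma'(u_0+v_0)B_0$. The variable $B_0$ is a function
of the past observations, and the conditional law of $v_0$ given these
observations depends on $u_0$ only. So we can replace $B_0$ by $\beta(u_0)$. By
\eqref{Q}
$$
Q\,\sigma'=Q\,\sigma(1-\sigma)
=\frac{w\,\varphi(x)\varphi(y)}{4\cosh\frac{x+y}2},
$$
whence
\begin{equation}
\label{chi2}
\chi=\frac{2w}{(k+a)^2}
\left\langle\frac{\beta(x)\varphi(x)\varphi(y)}{\cosh\frac{x+y}2}\right\rangle .
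\end{equation}
By Lemma \ref{L4} this is \eqref{chi}.

In the symmetric model ${\rm I}(\lambda)=\ee^*\II\,\ee$, $a=2\lambda$,
$w=\lambda$ and $(k-a)/(k+a)=r$. So \eqref{Iee} and \eqref{scale} give
\eqref{main}.

\bigskip

{\it Corollary.} In the symmetric model let $E_f$ and $E_s$ be the stationary
mean square errors of optimal filtering and of optimal smoothing, divided by the
variance of $Y$. Then
\begin{equation}
\label{FS}
\lambda\,{\rm I}(\lambda)=\frac{\dd(\kappa r)}{\dd\kappa}=1-2E_f+E_s .
\end{equation}
Indeed, the relations $K_0'=-K_1$ and $K_1'=-K_0-K_1/\kappa$ give
$\kappa r'=2\kappa r-(1-r^2)/2$, which is the first equality. By \eqref{M} we have
$E_f=1-r$. By Theorem 8 of \cite{GSV} the filtering error of a stationary signal
is the average of its smoothing error over all smaller signal-to-noise ratios.
This means that $E_s=E_f-\kappa\,\dd E_f/\dd\kappa$, and the second equality
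follows.

\section{Small noise}

Let us return to arbitrary levels and let $|b|\to\infty$, which is equivalent to
small noise. We denote by $\gamma$ the Euler constant and put
$$
\II_Y=\frac1a\begin{pmatrix}\mu/\lambda&0\\0&\lambda/\mu\end{pmatrix},\qquad
\KK=\begin{pmatrix}\mu/\lambda&1\\1&\lambda/\mu\end{pmatrix},\qquad
\Lambda=\ln\frac{b^2}{2\sqrt{\lambda\mu}}-\gamma .
$$
Here $\II_Y$ is the information matrix of the directly observed process $Y$. The
matrix $\KK$ has rank one, and $\KK\ff=0$.

\begin{theorem}
\label{T3}
For fixed $\vartheta$ and $|b|\to\infty$
\begin{align}
\label{sn1}
\II(\vartheta)&=\II_Y-\frac{4\Lambda-2}{b^2}\,\KK+O\Big(\frac{\Lambda^2}{b^4}\Big),\\
\label{sn2}
\ff^*\big(\II_Y-\II(\vartheta)\big)\ff&=\frac{16\,\zeta(3)\,a^2w}{b^4}\,(1+o(1)).
\end{align}
\end{theorem}

By \eqref{scale} we can again take $b=1$ and let $a\to0$ with $\lambda/\mu$
fixed. In the integrals which define $K_{2h}(4z)$ and $k$, the region
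$|x|>2\Lambda$ contributes less than any power of $a$. Outside this region
$\cosh2hx=1+O(a^2\Lambda^2)$. So the standard expansions of $K_0$ and $K_1$ give
\begin{equation}
\label{kas}
K_{2h}(4z)=\Lambda\big(1+O(a^2\Lambda^2)\big),\qquad
k=\frac{1+O(a^2\Lambda^2)}{2\Lambda}.
\end{equation}

\begin{lemma}
\label{L5}
We have $\chi/w\to16\,\zeta(3)$.
\end{lemma}

{\bf Proof.} First we bound $\beta$. As the ratio $\lambda/\mu$ is fixed,
$cV\le\varphi^2\le CV$. By \eqref{Api}
$$
{\cal L}\ln\varphi^{-2}=V-a-\frac12+\pi(1-\pi)\le V-\frac14 .
$$
Put $F=\ln(1+\varphi^{-2})$ and $\theta=1/(1+\varphi^2)$. Then
$$
{\cal L}F\le\theta\Big(V-\frac14\Big)+\frac{\theta(1-\theta)}2
\le V-\frac14+\varphi^2\le CV-\frac14 .
$$
Apply the It\^o formula to the nonnegative process
$F(u_t)\exp\{-\int_0^tV(u_s)\,\dd s\}$ and use \eqref{FK}. We obtain
$\beta\le4F+C$, and so
\begin{equation}
\label{bb}
\beta\le C+4\ln(1+1/V).
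\end{equation}
In particular, $\beta\le C\Lambda$.

Consider $\beta$ as a function of $s=2ze^x$. By \eqref{bb} it does not exceed
$C(1+|\ln s|)$. The coefficients of \eqref{beta} converge locally uniformly in
$s>0$. Hence the functions $\beta$ form a relatively compact family in
$C^2_{\rm loc}(0,\infty)$, and every limit point satisfies
$$
(s\beta)''-(s\beta)'=-2/s .
$$
The solutions of the homogeneous equation are spanned by $1/s$ and $e^s/s$, and
none of them except zero obeys the logarithmic bound. Therefore $\beta$ converges
to the unique solution with this bound, which is
$$
\beta_0(s)=2\int_0^\infty e^{-ps}\ln(1+1/p)\,\dd p .
$$
To check it, note that $s\beta_0=2(e^sE_1(s)+\gamma+\ln s)$, where
$E_1(s)=\int_s^\infty t^{-1}e^{-t}\dd t$.

By \eqref{kas} we have $2(k+a)K_{2h}(4z)\to1$. So \eqref{chi2} becomes
$$
\frac\chi w=(2+o(1))\iint e^{2h(x+y)-2V(x)-2V(y)}\,
\frac{\beta(x)\varphi(x)\varphi(y)}{\cosh\frac{x+y}2}\,\dd x\,\dd y .
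$$
Here
$$
\varphi(x)\varphi(y)=\mu e^{(x+y)/2}+\lambda e^{-(x+y)/2}
+ze^{(x-y)/2}+ze^{(y-x)/2}.
$$
The first two terms contribute $O(a\Lambda^3)$. In the third one we substitute
$s=2ze^x$, $t=2ze^{-y}$ and obtain by dominated convergence
$$
\int_0^\infty\!\!\int_0^\infty\Big(\frac st\Big)^{2h}
\frac{e^{-s-t-4z^2/s-4z^2/t}}{s+t}\,\beta\,\dd s\,\dd t\longrightarrow
\int_0^\infty\!\!\int_0^\infty\frac{e^{-s-t}}{s+t}\,\beta_0(s)\,\dd s\,\dd t .
$$
The last integral equals
$$
2\int_0^\infty\frac{\ln(1+p)\ln(1+1/p)}p\,\dd p
=2\int_0^1\frac{\ln y\,\ln(1-y)}{y(1-y)}\,\dd y=4\,\zeta(3).
$$
The fourth term has the same limit, as is seen by changing the signs of $x,y$
and exchanging $\lambda$ and $\mu$. The lemma is proved.

\bigskip

{\bf Proof of Theorem \ref{T3}.} Since $\ff^*\II_Y\ff=w$, the relation
\eqref{sn2} follows from \eqref{Iff}, Lemma \ref{L5} and \eqref{scale}. By
\eqref{sig} we have $|\partial_hk|\le1$. Substitute \eqref{kas} in \eqref{Iee} and
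\eqref{Ief} and use $2w/a=1-h^2/a^2$. We obtain
$$
\ee^*\II\,\ee=\frac{1+h^2/a^2}w-(4\Lambda-2)\frac{2a}w+O(a\Lambda^2),\qquad
\ee^*\II\,\ff=-\frac ha+O(a^2\Lambda^2).
$$
On the other hand, $\ee^*\II_Y\ee=(1+h^2/a^2)/w$, $\ee^*\II_Y\ff=-h/a$ and
$\ee^*\KK\ee=2a/w$. Hence in the fixed basis $\ee,\ff/a$ all entries of
$\II-\II_Y+(4\Lambda-2)\KK$ are $O(a\Lambda^2)$. This proves \eqref{sn1}.

\section{One-step MLE}

In this section $\lambda=\mu$, $b=1$, and dot denotes the derivative in
$\lambda$. The usual one-step estimator replaces the mean of the score-function
by a linear function of the error of the preliminary estimator. This is why that
error must be small at a prescribed rate. But by \eqref{score} we know the mean
exactly, and so we can equate the score to it. The idea of such matching is that
of Gallant and Tauchen \cite{GT}, where the mean is found by simulation.

Let $[0,T_0]$ be the learning interval and let $\bar\lambda>0$ be an estimator
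based on it, for example the method of moments estimator of \cite{KK}. For
$t>T_0$ put
$$
\Delta_t(\lambda)=\frac1{t-T_0}\int_{T_0}^t\dot\pi_s^{(T_0)}(\lambda)
\left[\dd X_s-\pi_s^{(T_0)}(\lambda)\,\dd s\right].
$$
Introduce the functions of $\lambda$
$$
k=2\lambda\,\frac{K_1(4\lambda)}{K_0(4\lambda)},\qquad
\alpha_1=\frac{(k+2\lambda)\,{\rm I}(\lambda)}2,\qquad
\alpha_2=\frac{k^2-4\lambda^2}\lambda-1-\alpha_1 .
$$
Note that ${\rm I}(\lambda)>0$, because otherwise $\dot u\equiv0$, which
contradicts the equation $\dot u'=-2\sinh u-V(u)\dot u$. The estimator-process is
\begin{equation}
\label{est}
\lambda^\star_t=\bar\lambda+\frac{(k+2\bar\lambda)\,\xi_t}{2(1-\xi_t)},\qquad
\xi_t=\frac{2\Delta_t}{\alpha_1+\sqrt{(\alpha_1^2+4\alpha_2\Delta_t)_+}},
\end{equation}
where $k,\alpha_1,\alpha_2,\Delta_t$ are taken at $\bar\lambda$. If $\xi_t\ge1$,
we put $\lambda^\star_t=\bar\lambda$. As in \cite{KK}, the filter and its
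derivative are calculated for one value of the parameter only.

\begin{theorem}
\label{T4}
Suppose that $T_0/T\to0$ and that $\bar\lambda\to\lambda_0$ in probability, at
any rate. Then for every $\tau\in(0,1]$
$$
\sqrt{\tau T}\left(\lambda^\star_{\tau T}-\lambda_0\right)\Longrightarrow
{\cal N}\left(0,{\rm I}(\lambda_0)^{-1}\right),
$$
which is the limit law of the MLE.
\end{theorem}

{\bf Proof.} Let $G(\lambda)=2\partial_a\ell$ be the function \eqref{score}. Here
$w_0=a_0/2$, so for fixed $\lambda$ it is a quadratic polynomial in $1/(k+a_0)$,
and hence in
$$
\xi=\frac{a_0-a}{k+a_0}.
$$
It vanishes at $\xi=0$. Its derivative in $\lambda_0$ at this point is
${\rm I}(\lambda)$, as we saw in the proof of Theorem \ref{T2}. As
$a_0\to\infty$, that is, as $\xi\to1$, it tends to $\partial_ak-1$. Therefore
$$
G(\lambda)=\alpha_1\xi+\alpha_2\xi^2,\qquad
\lambda_0=\lambda+\frac{(k+2\lambda)\,\xi}{2(1-\xi)} .
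$$
Write \eqref{est} as $\lambda_t^\star=\Psi(\bar\lambda,\Delta_t(\bar\lambda))$. The
function $\Psi(\lambda,\Delta)$ is smooth near $(\lambda_0,0)$, and for all
$\lambda$ close to $\lambda_0$
\begin{equation}
\label{Psi}
\Psi(\lambda,G(\lambda))=\lambda_0,\qquad
\frac{\partial\Psi}{\partial\Delta}(\lambda_0,0)=\frac1{{\rm I}(\lambda_0)} .
\end{equation}

Put $t=\tau T$ and $R(\lambda)=\sqrt{t-T_0}\,[\Delta_t(\lambda)-G(\lambda)]$. The
function $(t-T_0)\Delta_t$ is the derivative of the log-likelihood of the
increments of $X$ on $[T_0,t]$. By stationarity and \eqref{lln} we have
$\Ex|\dot R(\lambda)|\le C$ near $\lambda_0$. Hence for small $\varepsilon$
$$
\Ex\sup_{|\lambda-\lambda_0|\le\varepsilon}|R(\lambda)-R(\lambda_0)|
\le2C\varepsilon,
$$
and $R(\bar\lambda)-R(\lambda_0)\to0$ in probability. Further,
$$
R(\lambda_0)=\frac1{\sqrt{t-T_0}}\int_{T_0}^t\dot\pi_s^{(T_0)}(\lambda_0)\,
\dd\bar W_s,
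$$
where $\bar W$ is the innovation Wiener process of the observations after $T_0$.
The time average of the squared integrand converges to ${\rm I}(\lambda_0)$ by the
covariance estimate used in Lemma \ref{L2}. By the central limit theorem for
stochastic integrals $R(\lambda_0)\Rightarrow{\cal N}(0,{\rm I}(\lambda_0))$.
Finally, by \eqref{Psi}
$$
\lambda^\star_t-\lambda_0
=\Psi(\bar\lambda,\Delta_t(\bar\lambda))-\Psi(\bar\lambda,G(\bar\lambda))
=\frac{R(\bar\lambda)}{\sqrt{t-T_0}}\left({\rm I}(\lambda_0)^{-1}+o_{\Pb}(1)\right),
$$
and the theorem follows.

\section{Discussions}

The quantity $\chi$ is the only part of the information matrix which we did not
express through Bessel functions, and we do not know whether this is possible.
For $\lambda=\mu$ the equation \eqref{psi} is an inhomogeneous modified Mathieu
equation. At such points $\ee^*\II\,\ff=0$, because $k$ is even in $h$. So the
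efficient variance for $(\lambda+\mu)/2$ is then $1/{\rm I}(\lambda)$ even when the
equality of the rates is not known.

Formally, $\chi$ is the posterior variance of the time spent in the state $y_1$,
per unit of observation time. In small noise each of the $w$ jumps per unit time
should contribute the posterior variance of one change point in white noise.
This variance is $16\,\zeta(3)$, the constant calculated by Rubin and Song
\cite{RS} for the change-point problem of Ibragimov and Khasminskii. Lemma
\ref{L5} agrees with this picture and gives an independent check of \eqref{chi}.

The closed form \eqref{M} is limited to the lines $\mu-\lambda=\mu_0-\lambda_0$.
Off these lines the functions \eqref{dens} do not solve the Kolmogorov equations,
and we have no explicit expression for the mean of the score-function. For this
reason Theorem \ref{T4} is stated for the symmetric model only.

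\end{document}
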